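# On the gap between incremental detectability and finite-gain state estimation for nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Schiller and Müller showed that time-discounted incremental integral input/output-to-state stability (i-iIOSS) is necessary for robust state estimation in an "$L^2$-to-$L^\infty$" sense. For systems on $\mathbb R^n$ with quadratic gains, this result has an exact converse. We show that the converse does not extend to the energy of the estimation error. Consider systems of order $n\ge3$ that satisfy a normalized incremental $L^2$-to-$L^2$ dissipation inequality with a storage function of condition number $K$. In the worst case, the squared $L^2$-gain of the best causal observer lies between $c_0n\ln(1+K/n)$ and $\min\{K,C_0n\ln^3(2K)\}$, with absolute constants $c_0,C_0>0$. Moreover, for every $q\in[2,\infty)$ and every concave non-Lipschitz Osgood modulus, we construct a smooth third-order i-iIOSS system with this modulus (up to a linear term) that satisfies an incremental $L^2$-to-$L^q$ estimate, while no observer does, whatever its gain. No such example exists for $q=\infty$ or for globally Lipschitz dynamics.

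**Index Terms**—Detectability, fundamental limitations, $H_\infty$ filtering, incremental dissipativity, nonlinear observers.

## I. Introduction

Incremental input/output-to-state stability [2] describes detectability by comparing two trajectories. Time-discounted versions were developed in discrete time in [3], [4], and a continuous-time integral version, i-iIOSS, by Schiller and Müller [1]. They characterize it by a Lyapunov function under a global Osgood condition and show that it is necessary for an observer with a discounted "$L^2$-to-$L^\infty$" error bound [1, Prop. 2]. Conversely, full information estimation recovers such a bound up to constant factors [5, Rem. 6].

The Lyapunov characterization can also be written as a dissipation inequality [1, Rem. 1]. With quadratic functions, this bounds the *energy* of the difference of two state trajectories. It is natural to ask whether an observer can inherit this bound too, which is the $H_\infty$ filtering problem. For linear systems it can, with arbitrarily small loss [6]–[8]. For nonlinear systems, exact conditions involve data-dependent Hamilton–Jacobi inequalities, cf. [9]. The best general bounds known to us follow by integrating those of [5], and they lose a factor of the order of the condition number $K$ of the Lyapunov function. Pairwise conditions for minimax estimation also appear in [10], for finitely many linear models and the error at a single time.

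Our main result determines the worst-case loss for systems on $\mathbb R^n$, $n\geq3$, up to a factor $O(\ln^3(2K))$ (Section III). For $K\le n$, the factor $K$ is optimal up to a constant among all causal observers. For fixed $n$, the loss is unbounded, but only polylogarithmic in $K$. The lower bound holds for smooth, globally Lipschitz systems.

We then show that the loss can be infinite within the Osgood class of [1] (Section IV). Among the exponents $q\in[2,\infty]$, the choice $q=\infty$ made in [1] is the only one for which an incremental $L^2$-to-$L^q$ estimate with linear gain always yields an observer with finite gain. For finite $q$, the implication holds for a concave Osgood modulus exactly if the modulus is Lipschitz.

Two ideas are borrowed from online learning. The lower bound builds on Littlestone's mistake trees [11]; a related gap between offline and online estimation, logarithmic in the number of hypotheses, is established in [12]. The upper bound combines chaining with the maximization of a sum of entropies, a device used for graph traversal in [13]. These works do not treat state-space systems, where the example must be detectable from every initial state and the observer faces a continuum of trajectories with unknown noise level.

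*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{q,I}$ for the $L^q$-norm on $I$, and $\|\cdot\|_I=\|\cdot\|_{2,I}$. The classes $\mathcal K$ and $\mathcal K_\infty$ are the usual ones. A map has *modulus* $\kappa$ if its values at points of distance $s$ differ by at most $\kappa(s)$. The relation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. All gains compare squared norms.

## II. Setup and Preliminaries

We study systems
$$\dot x=f(x,u,d),\qquad y=h(x,u,d),\qquad x(0)=\chi\in\mathbb R^n,\tag{1}$$
where $u$ is unknown and $d$ is known. Both take values in given subsets of Euclidean spaces that contain the origin. Inputs and outputs are measurable and locally essentially bounded. We impose the assumptions of [1] throughout.

**Assumption 1.** We have $f(0,0,0)=0$, and $f$ has a continuous, non-decreasing, positive definite modulus $\kappa_1$ with $\int_0^1ds/\kappa_1(3s)=\int_1^\infty ds/\kappa_1(3s)=\infty$. The map $h$ has a modulus of class $\mathcal K_\infty$ in $(x,u)$, uniformly in $d$.

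Solutions are then unique and global [1, Prop. 1]. For two trajectories with the same $d$, the subscript $\Delta$ denotes their difference. The system is *i-iIOSS* if there are $\alpha,\alpha_x,\alpha_u,\alpha_y\in\mathcal K_\infty$ and $\lambda<1$ such that all such pairs satisfy
$$\alpha(|x_\Delta(t)|)\le\lambda^t\alpha_x(|\chi_\Delta|)+\int_0^t\lambda^{t-\tau}\big(\alpha_u(|u_\Delta|)+\alpha_y(|y_\Delta|)\big)d\tau.\tag{2}$$
An *i-iIOSS Lyapunov function* is a continuous $U(\chi_1,\chi_2)$, bounded above and below by $\mathcal K_\infty$-functions of $|\chi_\Delta|$, that satisfies (2) with $U$ in place of both $\alpha$ and $\alpha_x$. For $\lambda\in(0,1]$, let
$$Q_\lambda(t):=\lambda^t|\chi_\Delta|^2+\int_0^t\lambda^{t-\tau}\big(|u_\Delta|^2+|y_\Delta|^2\big)d\tau,\qquad Q:=Q_1.\tag{3}$$

As in [1, Def. 3], an *observer* maps an initial guess $\bar\chi$ and the restrictions to $[0,t)$ of $d$, a nominal input $\bar u$, and a measurement $\bar y$ to an estimate $\hat x(t)$, with $\hat x(0)=\bar\chi$. We require only that $\hat x$ be measurable in $t$. The observer is *robustly globally asymptotically stable (RGAS)* if (2) holds for the differences $x-\hat x$, $\chi-\bar\chi$, $u-\bar u$, $y-\bar y$. We write $\bar Q_\lambda$ and $\bar Q$ for (3) evaluated on these differences.

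**Definition 1.** Let $q\in[2,\infty]$. The system is *$L^q$-detectable with gain $\gamma$* if $\|x_\Delta\|_{q,[0,t]}^2\le\gamma Q(t)$ for all pairs and all $t$. An observer has *$L^q$-gain $\Gamma$* if $\|x-\hat x\|_{q,[0,t]}^2\le\Gamma\bar Q(t)$ for all trajectories, all data, and all $t$.

An observer with gain $\Gamma$ implies detectability with gain $\Gamma$: as in [1, Prop. 2], feed it the data of the second trajectory. For pointwise estimates, the converse follows from Kirszbraun's theorem [14], which states that a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant.

**Proposition 1.** Let $\lambda\in(0,1]$. If $|x_\Delta(t)|^2\le KQ_\lambda(t)$ for all pairs and all $t$, then some observer satisfies $|x(t)-\hat x(t)|^2\le K\bar Q_\lambda(t)$.

*Proof:* Fix $t$ and $d$, and regard the triples $(\chi,u,y)$ as points of the Hilbert space with squared norm (3). On the triples generated by (1), $x(t)$ is a $\sqrt K$-Lipschitz function. Evaluating an extension at $(\bar\chi,\bar u,\bar y)$ shows that the closed balls with centers $x(t)$ and squared radii $K\bar Q_\lambda(t)$, taken over all trajectories, intersect. Let $\hat x(t)$ be the point of least norm in the intersection. This choice is causal and gives $\hat x(0)=\bar\chi$. The intersection is compact and convex, locally bounded in $t$, and has a closed graph, so $\hat x$ is measurable [15, Ch. 8]. ∎

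**Definition 2.** For $K\ge1$, the class $\Sigma(n,K)$ consists of the systems of order $n$ for which all pairs satisfy
$$K^{-1}|x_\Delta(t)|^2+\|x_\Delta\|_{[0,t]}^2\le Q(t),\qquad t\ge0.\tag{4}$$
We denote by $\Gamma^*(n,K)$ the supremum over this class of the infimal $L^2$-gain of an observer.

**Lemma 1.** Inequality (4) holds if and only if there is a function $U$, not necessarily continuous, with $K^{-1}|\chi_\Delta|^2\le U(\chi_1,\chi_2)\le|\chi_\Delta|^2$ and
$$U(x_1(t),x_2(t))+\|x_\Delta\|^2_{[0,t]}\le U(\chi_1,\chi_2)+\int_0^t\big(|u_\Delta|^2+|y_\Delta|^2\big)d\tau.\tag{5}$$
In this case $U(x_1(t),x_2(t))\le Q_{1/e}(t)$, so the system is i-iIOSS.

*Proof:* Sufficiency is immediate. For necessity, let $U$ be the supremum over $t,u_1,u_2,d$ of
$$K^{-1}|x_\Delta(t)|^2+\int_0^t\big(|x_\Delta|^2-|u_\Delta|^2-|y_\Delta|^2\big)d\tau.$$
The bounds follow from the choice $t=0$ and from (4), and (5) follows by concatenating inputs. Along any pair, (5) gives $dU\le(-U+|u_\Delta|^2+|y_\Delta|^2)\,dt$ in the sense of measures. Multiplying by $e^t$ and integrating proves the last assertion. ∎

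*Remark 1:* Any version of (5) with positive constant weights and quadratic bounds on $U$ can be brought to this form by scaling $U$, time, $u$, and $y$. Then $K$ is the ratio of the two bounds on $U$.

## III. Worst-case observer gain

Every system in $\Sigma(n,K)$ is $L^2$-detectable with gain one. Hence $\Gamma^*$ measures what is lost in passing from detectability to estimation.

**Theorem 1.** There are absolute constants $c_0,C_0>0$ such that, for all $n\ge3$ and $K\ge1$,
$$c_0\,n\ln(1+K/n)\;\le\;\Gamma^*(n,K)\;\le\;\min\{K,\;C_0\,n\ln^3(2K)\}.$$
The lower bound holds already for $C^\infty$ systems without $d$ whose maps $f$ and $h$ are globally Lipschitz.

The lower bound uses the following mechanism. A disturbance loads a $k$-bit label into the state, and the output emits a short signature of the label. The bits are then written one by one into a state $w$, and each is echoed in the output one time slot later. Thus the echoes account for any difference in $w$ between two trajectories, except for the latest bit, for which the signature accounts. If the noise erases the signature, however, an observer must guess all $k$ bits.

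We carry out the construction for any $q\in[2,\infty)$. Let $m=n-2$, and let $S(z):=z/\sqrt{1+|z|^2}$ on $\mathbb R^m$. This map is bounded, 1-Lipschitz, and the gradient of a convex function, and $DS(z)z$ is bounded. Fix smooth functions as follows:

- $v:\mathbb R\to[0,1]$ with $v(0)=0$, $v=1$ on $[1,\infty)$, and $|v'|\le2$;
- $\beta\ge0$, supported in $(-1,-3/4)$, with $\int e^\sigma\beta(\sigma)d\sigma=1$;
- $\eta:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $\eta=1$ on $[-1/2,1/2]$.

An *episode* is specified by an integer $k\ge1$ and an amplitude $\epsilon\in(0,1]$. Put
$$R:=2^{1+k/m},\qquad\delta:=R^{-q}/(k+4),\qquad\rho:=8\epsilon\delta^{-1/q}.$$
A maximal $1/R$-separated subset of the ball of radius $1/2$ in $\mathbb R^m$ has at least $(R/2)^m=2^k$ points. Select such points $\xi_a$, indexed by $a\in\{\pm1\}^k$. Choose smooth, $3R$-Lipschitz functions $\psi_a:\mathbb R^m\to[0,1]$ with disjoint supports and $\psi_a(\xi_a)=1$.

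The *slots* are $T_l:=[l\delta,(l+1)\delta]$, $l=0,\dots,k+1$. Choose smooth functions $\varphi,o,o_a$ supported in $T_0$ such that $\|\varphi\|_q=1$, $|\varphi|\le2\delta^{-1/q}$, $\|o\|_2=1$, and the $o_a$ are orthonormal in $L^2$. Set
$$W_a(\sigma):=\sum_{l=1}^ka_l\varphi(\sigma-l\delta),\qquad Y_a(\sigma):=o_a(\sigma)+\sum_{l=1}^ka_l\,o(\sigma-(l+1)\delta).$$
Let $r:\mathbb R\to[0,R]$ be smooth, equal to $R$ on all slots, and zero outside $[-\delta,(k+3)\delta]$. This interval has length $R^{-q}$ and lies in $[-1/4,1/4]$. For $\zeta,u\in\mathbb R^m$ and $\omega\in\mathbb R$, write $\xi:=S(e^\sigma\zeta/\epsilon)$ and define
$$B:=\epsilon\beta(\sigma)S(u/\epsilon),\qquad Z:=\epsilon r(\sigma)\xi,\qquad G:=\epsilon\sum_a\psi_a(\xi)W_a(\sigma),$$
$$H:=\epsilon\sum_a\psi_a(\xi)Y_a(\sigma),\qquad O:=2\delta^{-1/2}\rho\,\eta(\sigma)\big(\cos(\omega/\rho),\sin(\omega/\rho)\big).$$
We always take $\epsilon$ so small, depending on $(m,q,k)$, that these five functions are bounded by one and 1-Lipschitz in $\sigma$.

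Given episodes $(k_j,\epsilon_j)$, $j\ge1$, place episode $j$ at $\sigma=\theta-3j$. We use the same five letters for the sums over $j$. The system is
$$\dot\theta=v(\theta),\qquad\dot\zeta=-\zeta+B,\qquad\dot\omega=-\omega,\qquad y=(\theta,H,O),\tag{6}$$
written in the state coordinates
$$x=(\theta,z,w)=\Psi(\theta,\zeta,\omega):=(\theta,\;\zeta+Z,\;\omega+G).$$

**Proposition 2.** System (6) has the following properties.

(a) The map $\Psi$ is a diffeomorphism, $f$ and $h$ are $C^\infty$, and $f(0,0)=0$. Each of $f-(v(\theta),-z,-w)$, $h-(\theta,0,0)$, $\Psi-\mathrm{id}$, and $\Psi^{-1}-\mathrm{id}$ has modulus $2\sup_j\Lambda_j\min\{s,\epsilon_j\}$, where $\Lambda_j$ depends only on $(m,q,k_j)$.

(b) All pairs satisfy $\|x_\Delta\|^2_{q,[0,t]}\lesssim Q(t)$ and $\delta_*^{2/q}|x_\Delta(t)|^2\lesssim Q(t)$, where $\delta_*:=\inf_j\delta_j$.

(c) Every observer has $L^q$-gain at least $\frac12\sup_jk_j^{2/q}$.

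*Proof: Part (a).* The map $\zeta\mapsto\zeta+Z$ has a symmetric Jacobian bounded below by the identity. It is therefore a diffeomorphism with 1-Lipschitz inverse, and $\Psi$ is a diffeomorphism. By implicit differentiation, $\xi$ and $\omega/\epsilon$ have bounded first derivatives as functions of $(\sigma,z/\epsilon,w/\epsilon)$ on $|\sigma|\le1$.

For $|\sigma|\le1/4$ we have $\dot\sigma=1$ and $B=0$, so $\xi$ is constant along solutions. Hence, within an episode,
$$\dot z=-z+B+\epsilon(r+r')\xi,\qquad\dot w=-w+\epsilon\sum_a\psi_a(\xi)(W_a+W_a').$$
Each of the four maps is thus a sum of terms $\epsilon_jF_j(\theta-3j,\cdot/\epsilon_j)$. Here $F_j$ is smooth, bounded, Lipschitz, zero for $|\sigma|\ge1$, and independent of $\epsilon_j$. Such a term has modulus $\Lambda_j\min\{s,\epsilon_j\}$, and at most two terms contribute to the difference between two points.

*Part (b)* is proved in Appendix A.

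*Part (c).* Fix $j$, and let $\chi=\bar\chi=(3j-1,0,0)$, $\bar u=0$, and $t=2$. For each $a$, apply the constant input $u_a=\epsilon S^{-1}(S^{-1}(\xi_a))$ while $\sigma\le-3/4$, and zero afterwards. Since $|\xi_a|\le1/2$, we have $|u_a|^2\le\epsilon^2/2$. This input leads to $\xi=\xi_a$, so that $w=\epsilon W_a$ and $H=\epsilon Y_a$. The other outputs do not depend on $a$.

Let $\bar y$ be the output with the signature $\epsilon o_a$ removed. Then $\bar Q(2)\le\epsilon^2/8+\epsilon^2\le2\epsilon^2$. Up to the end of slot $T_l$, the data do not depend on $a_l$, and hence neither does the estimate $\hat w$. For uniformly random $a$, convexity gives
$$\mathbb E|w-\hat w|^q\ge\epsilon^q|\varphi(\sigma-l\delta)|^q\quad\text{on }T_l.$$
Integrating over the $k$ slots shows that $\|w-\hat w\|^q_{q,[0,2]}\ge k\epsilon^q$ for some $a$. ∎

*Proof of Theorem 1: Part I (Lower bound).* Take $q=2$ and identical episodes. By Proposition 2, the system is globally Lipschitz and satisfies
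$$\delta|x_\Delta(t)|^2+\|x_\Delta\|^2_{[0,t]}\le\gamma_0Q(t)$$
with an absolute constant $\gamma_0\ge1$. Pass to the time $t/\gamma_0$ and the signals $\sqrt{\gamma_0}\,u$, $\sqrt{\gamma_0}\,y$. This divides all $L^2$-gains by $\gamma_0$ and yields a system in $\Sigma(n,K_k)$, where
$$K_k:=\gamma_0/\delta=4\gamma_0(k+4)4^{k/m}.$$
Hence $\Gamma^*(n,K)\ge k/(2\gamma_0)$ whenever $K\ge K_k$.

If $K\ge K_1$, choose the largest such $k$. Then $K<K_{k+1}\le24\gamma_0k\,16^{k/m}$. Since $n\le3m$,
$$n\ln(1+K/n)\le3m\ln(1+K/m)\le3(24\gamma_0+3)k,$$
which gives the assertion.

If $K<K_1\le80\gamma_0$, then $n\ln(1+K/n)\le80\gamma_0$, so it suffices to show $\Gamma^*\ge1$. The system $\dot x=-x+u$, $y=0$ belongs to $\Sigma(n,1)$, and constant inputs show that it is not $L^2$-detectable with any gain below one.

*Part II (Upper bound).* Lemma 1 and Proposition 1 give an observer with $|x-\hat x|^2\le K\bar Q_{1/e}$. Integration yields $\Gamma^*\le K$.

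For the second bound, fix $d$ and the data, and index the trajectories by $i$. On a window $[N,N+1]$, $N=0,1,\dots$, define the non-decreasing misfit
$$L_i(t):=\bar Q_{1/e,i}(N)+\bar Q_i(t)-\bar Q_i(N).$$
Let $c$ be the observer just obtained. Let $c_{s,\chi}$ be the observer of Proposition 1 for $\lambda=1$, started at time $s$ from the guess $\chi$. For $N\le s\le t\le N+1$,
$$|x_i(t)-c(t)|^2\le KL_i(t),\tag{7}$$
$$|x_i(t)-c_{s,\chi}(t)|^2\le K\big(|x_i(s)-\chi|^2+L_i(t)-L_i(s)\big),\tag{8}$$
$$\|x_i-x_{i'}\|^2_{[s,t]}\le|x_i(s)-x_{i'}(s)|^2+2\big(L_i(t)-L_i(s)\big)+2\big(L_{i'}(t)-L_{i'}(s)\big),\tag{9}$$
$$\|x_i-x_{i'}\|^2_{[N,t]}\le2L_i(t)+2L_{i'}(t).\tag{10}$$
Here (9) follows from (4), and (10) follows from (5) and the last assertion of Lemma 1. The case of a known bound on the misfit is treated in Appendix B:

**Claim 1.** There is $\Gamma_0\lesssim n\ln^3(2K)$ such that, for every $b>0$, some causal measurable estimate $\hat x^b$ satisfies $\|\hat x^b-x_i\|^2_{[N,t]}\le\Gamma_0b$ whenever $L_i(t)\le b$.

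Let $V(t):=\inf_iL_i(t)$, which is causal and non-decreasing. For $t\in[N,N+1)$, put $\hat x(t):=c(t)$ if $V(t)=0$. Otherwise put $\hat x(t):=\hat x^b(t)$, where $b$ is the least element of $4^{\mathbb Z}$ exceeding $V(t)$. Fix $i$ and $t$.

If $V(s)=0$ for some $s\le t$, there are trajectories with $L_{i'}(s)\to0$, and by (7) they converge uniformly to $c$ on $[N,s]$. By (10), the set $\{V=0\}\cap[N,t]$ thus contributes at most $2L_i(t)$ to the squared error.

For the remaining times, we may assume $L_i(t)>0$. Let $I_b:=\{V<b\}$, an initial subinterval of the window. Comparing both estimates with trajectories of misfit below $b$ gives $\|\hat x^b-\hat x^{4b}\|_{I_b}\le3\sqrt{\Gamma_0b}$. Let $b_*\le4L_i(t)$ be the least element of $4^{\mathbb Z}$ exceeding $L_i(t)$. On $\{V>0\}\cap[N,t]$,
$$|\hat x-x_i|\le|\hat x^{b_*}-x_i|+\sum_{b<b_*}\mathbf 1_{I_b}|\hat x^b-\hat x^{4b}|,$$
and the right-hand side has $L^2$-norm at most $4\sqrt{\Gamma_0b_*}$. Altogether,
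$$\|\hat x-x_i\|^2_{[N,t]}\le(64\Gamma_0+2)L_i(t).$$
For any $t\geq0$ we have $\sum_{N\le t}L_i(\min\{t,N+1\})\le3\bar Q_i(t)$. Summing over the windows gives the gain $3(64\Gamma_0+2)$. ∎

*Remark 2:* The loss is due to causality alone. For fixed $t$, (4) makes $x|_{[0,t]}$ a 1-Lipschitz function of $(\chi,u,y)$. By Kirszbraun's theorem, a smoother that sees all data on $[0,t]$ attains gain one.

*Remark 3:* The bounds in Theorem 1 match up to a constant for $K\le n$. For fixed $n$, we do not determine the exact growth between $\ln K$ and $\ln^3K$. The observers above establish attainable gains; no claim is made about their computational cost.

## IV. Detectability without finite-gain observers

For a concave modulus $\kappa$, the ratio $\kappa(s)/s$ is either bounded or tends to infinity as $s\to0$. The next result shows that this alternative decides whether detectability suffices for finite-gain estimation.

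**Theorem 2.** Let $q\in[2,\infty]$.

(i) Suppose that $q=\infty$, or that $f$ is globally Lipschitz in $(x,u)$ uniformly in $d$. Then every $L^q$-detectable system has an observer with finite $L^q$-gain. For $q=\infty$, the gain is the same.

(ii) Let $q<\infty$, and let $\kappa\in\mathcal K$ be concave with $\int_0^1ds/\kappa(s)=\infty$ and $\kappa(s)/s\to\infty$ as $s\to0$. There is a $C^\infty$ system of order three, with $f$ and $h$ of modulus $2s+\kappa(s)$, that satisfies Assumption 1, is $L^q$-detectable, and has a smooth i-iIOSS Lyapunov function and an RGAS observer, but no observer with finite $L^q$-gain.

*Proof: Part (i).* The case $q=\infty$ is Proposition 1 with $\lambda=1$. Let $q<\infty$, and let $\gamma$ be the detectability gain. By Grönwall's inequality,
$$|x_\Delta(t)|^2\le C\big(|x_\Delta(s)|^2+\|u_\Delta\|^2_{[s,t]}\big),\qquad 0\le t-s\le1.$$
Take $s=0$ if $t\le1$. Otherwise take $s\in[t-1,t]$ with $|x_\Delta(s)|^2\le\gamma Q(t)$. This gives $|x_\Delta(t)|^2\le C_1Q(t)$.

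For any $T>0$, some $s\in[0,T]$ satisfies $|x_\Delta(s)|^2\le\gamma T^{-2/q}Q(T)$. Restart the previous estimate at $s$ and choose $T$ with $C_1\gamma T^{-2/q}\le1/2$. Then
$$|x_\Delta(T)|^2\le\tfrac12|\chi_\Delta|^2+(C_1+\tfrac12)\int_0^T\big(|u_\Delta|^2+|y_\Delta|^2\big)d\tau.$$
Iteration yields $|x_\Delta(t)|^2\le C_2Q_\lambda(t)$ with $\lambda=2^{-1/T}$. The corresponding observer of Proposition 1 has finite $L^\infty$- and $L^2$-gains, and hence finite $L^q$-gain.

*Part (ii).* Use (6) with $m=1$ and $k_j=j$. Choose $\epsilon_j$ so small that $2\Lambda_js\le\kappa(s)$ for $s\le\epsilon_j$. By Proposition 2(a), the maps $f,h,\Psi,\Psi^{-1}$ have modulus $\kappa_1(s):=2s+\kappa(s)$. This function is at most $3\kappa$ near zero and grows linearly at infinity, so Assumption 1 holds. By Proposition 2(b) and (c), the system is $L^q$-detectable and no observer has finite $L^q$-gain.

Finally, let $\bar\theta$ be the first component of $\bar y$, and consider
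$$\dot{\hat\theta}=v(\hat\theta)+4(\bar\theta-\hat\theta),\qquad\dot{\hat\zeta}=-\hat\zeta+B(\hat\theta,\bar u),\qquad\dot{\hat\omega}=-\hat\omega,\qquad\hat x=\Psi(\hat\theta,\hat\zeta,\hat\omega),$$
started at $\Psi^{-1}(\bar\chi)$. The smooth function
$$U(x,\hat x):=2(\theta-\hat\theta)^2+(\zeta-\hat\zeta)^2+(\omega-\hat\omega)^2$$
lies between $\kappa_1^{-1}(|x-\hat x|)^2$ and $2\kappa_1(|x-\hat x|)^2$. Young's inequality gives $\dot U\le-U+C(|u-\bar u|^2+|y-\bar y|^2)$, so the observer is RGAS. Fed with the data of a second trajectory, it reproduces that trajectory. Hence $U$ is also an i-iIOSS Lyapunov function. ∎

For instance, Theorem 2(ii) applies to a modulus that equals $s\ln(1/s)$ near zero.

## Appendix

### A. Proof of Proposition 2(b)

Fix a pair of trajectories and $t$. Write $Q=Q(t)$ and take all norms over $[0,t]$. Let $\vartheta:=\theta_1-\theta_2$. For $F\in\{Z,G,H,O\}$, put
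$$\tilde F:=F(\theta_1,\zeta_1,\omega_1)-F(\theta_1,\zeta_2,\omega_2).$$
This differs from the actual difference $F_\Delta$ by at most $|\vartheta|$. Below, $\sigma$ and the slots refer to the clock $\theta_1$, and slots are identified with the corresponding time intervals.

*Part I (Reduction).* Since $\vartheta$ is a component of $y_\Delta$ and $|v'|\le2$, we have $\|\vartheta\|_2^2\le Q$ and $\|\vartheta\|_\infty^2\le4Q$. Consequently $\|\tilde H\|_2^2+\|\tilde O\|_2^2\lesssim Q$. Monotonicity of $S$ gives $\langle\zeta_\Delta,\tilde Z\rangle\ge0$, and therefore
$$|\zeta_\Delta(0)|^2+|\tilde Z(0)|^2\le\big(|z_\Delta(0)|+|\vartheta(0)|\big)^2\lesssim Q.\tag{11}$$
Moreover,
$$\tfrac d{d\tau}|\zeta_\Delta|^2\le-|\zeta_\Delta|^2+2\vartheta^2+2\|\beta\|_\infty^2|u_\Delta|^2.$$
Thus $\vartheta$ and $\zeta_\Delta$ are $\lesssim\sqrt Q$ in $L^2$ and $L^\infty$, hence in $L^q$. Since
$$|x_\Delta|\le3|\vartheta|+|\zeta_\Delta|+|\tilde Z|+|\tilde G|+|\omega_\Delta|,$$
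it remains to bound $\tilde Z,\tilde G,\omega_\Delta$ by $\lesssim\sqrt Q$ in $L^q$ and by $\lesssim\delta_*^{-1/q}\sqrt Q$ in $L^\infty$. We will use
$$\omega_\Delta(\tau)=e^{-\tau}\omega_\Delta(0),\qquad|\omega_\Delta(0)|\le|\tilde G(0)|+2\sqrt Q.\tag{12}$$

The clock difference $\vartheta$ is constant while both clocks exceed one. Hence either $|\vartheta|>1/4$ whenever $\theta_1\ge2$, or $|\vartheta|\le1/4$ whenever $\theta_1\ge2$. In the first case $|\tilde Z|,|\tilde G|\le8|\vartheta|$ at all times, and (12) finishes the proof. Assume the second case. Then $B$ vanishes along both trajectories for $\sigma\in[-1/2,1]$, so $e^\sigma\zeta_i$ and $\xi_i:=S(e^\sigma\zeta_i/\epsilon)$ are constant there.

*Part II (The term $\tilde Z$).* Consider an episode $j$ whose range $|\sigma|\le1/4$ meets $[0,t]$, and let $c_j$ be the constant value of $|e^\sigma\zeta_\Delta|$. In this episode $|\tilde Z|\le Rc_j\le\delta^{-1/q}c_j$, and $\tilde Z$ vanishes outside a time interval of length $R^{-q}$.

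If $[0,t]$ contains the whole range $\sigma\in[-1/2,-1/4]$, then $c_j^2$ is at most four times the integral of $|\zeta_\Delta|^2$ over that range. Otherwise the initial time has $\sigma\in(-1/2,1/4]$, which happens for at most one episode, and $c_j\le2|\zeta_\Delta(0)|$. Hence $\sum_jc_j^2\lesssim Q$. This gives the $L^\infty$-bound, and also
$$\|\tilde Z\|_q\le\Big(\sum_jc_j^q\Big)^{1/q}\le\Big(\sum_jc_j^2\Big)^{1/2}\lesssim\sqrt Q.$$

*Part III (The term $\tilde G$).* Within an episode, let $p_a:=\epsilon(\psi_a(\xi_1)-\psi_a(\xi_2))$ and $g_l:=\sum_aa_lp_a$. At most two $p_a$ are nonzero, so $g_l^2\le2|p|^2$. By construction,
$$\tilde H=\sum_ap_ao_a\ \text{ on }T_0,\qquad\tilde G=g_l\varphi(\sigma-l\delta)\ \text{ on }T_l,\qquad\tilde H=g_l\,o(\sigma-(l+1)\delta)\ \text{ on }T_{l+1}.$$
Consider a slot $T_l$, $1\le l\le k$, that meets $[0,t]$. If $T_0\subseteq[0,t]$, orthonormality gives $|p|^2\le\|\tilde H\|_2^2$. Otherwise the initial time lies in one of the slots, where $r=R$, and
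$$|p|^2\le18\epsilon^2R^2|\xi_1-\xi_2|^2=18|\tilde Z(0)|^2.$$
By (11), $g_l^2\lesssim Q$ in both cases. Hence $|\tilde G|\lesssim\delta^{-1/q}\sqrt Q$ within the episode.

Furthermore, $g_l^2=\int_{T_{l+1}}\tilde H^2$ if $T_{l+1}\subseteq[0,t]$. This inclusion can fail only if $t\in T_l\cup T_{l+1}$, hence for at most three slots in total. Summing over all episodes and all slots that meet $[0,t]$ gives $\sum g_l^2\lesssim Q$. Therefore $\|\tilde G\|_q\le(\sum|g_l|^q)^{1/q}\lesssim\sqrt Q$.

*Part IV (The term $\omega_\Delta$).* The $L^\infty$-bound follows from (12) and Part III. If $|\tilde G(0)|\le|\omega_\Delta(0)|/2$, then (12) gives $|\omega_\Delta(0)|\le4\sqrt Q$ and hence the $L^q$-bound.

Otherwise the initial time lies in a slot of some episode, and $|\omega_\Delta(0)|<2|\tilde G(0)|$. The right-hand side is at most $\rho$ and is also $\lesssim\delta^{-1/q}\sqrt Q$. If $t\le\delta$, then $\|\omega_\Delta\|_q\le\delta^{1/q}|\omega_\Delta(0)|\lesssim\sqrt Q$. If $t>\delta$, then $\eta=1$ and $|\omega_\Delta|\le\rho$ on $[0,\delta]$, so $|\tilde O|\ge\delta^{-1/2}|\omega_\Delta|$ there. Consequently $|\omega_\Delta(0)|\lesssim\|\tilde O\|_2\lesssim\sqrt Q$, which again gives the $L^q$-bound. ∎

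### B. Proof of Claim 1

We use only (7)–(10). Shifting time and dividing the states by $\sqrt b$, we may assume $N=0$ and $b=1$. The proof replaces the trajectories by finitely many plans and then averages their predictions.

*Part I (Plans).* Choose $M=2^D$ with $K\le M<2K$. Let $\mathcal G$ be an $M^{-1/2}$-net of the ball of radius $\sqrt K$ about the origin, with $\#\mathcal G\le(3M)^n$. A *plan* $e$ consists of points $g_0,\dots,g_{M-1}\in\mathcal G$ and times $0=t_0\le\dots\le t_M=1$ in $M^{-2}\mathbb Z$ with $t_{l+1}-t_l\le3/M$.

For $\tau\in[t_l,t_{l+1})$, its prediction $p_e(\tau)$ is the projection of $c_{t_l,\,c(t_l)+g_l}(\tau)$ onto the ball of radius $\sqrt K$ about $c(\tau)$. Trajectory $i$ *fits* $e$ at time $t$ if

- $L_i(t)\le1$;
- $|x_i(t_l)-c(t_l)-g_l|^2\le1/M$ whenever $l<M$ and $t_l\le t$;
- $L_i(\tau)-L_i(t_l)\le2(l'-l)/M$ whenever $l<l'$ and $t_l\le\tau\le\min\{t,\,t_{l'}-M^{-2}\}$.

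Let $\mathcal E_t$ be the set of plans that some trajectory fits at time $t$. These finite sets are determined causally and shrink as $t$ increases.

Every trajectory with $L_i(t)\le1$ fits some plan. Indeed, let $t_l$ be the first grid time $\tau\in[0,1]$ with $\tau+L_i(\min\{\tau,t\})\ge2l/M$, or $t_l=1$ if there is none. Between $t_l$ and $t_{l'}-M^{-2}$, this expression increases by less than $2(l'-l)/M$. This gives both the spacing and the third condition. The points $g_l$ exist by (7).

Suppose that $i$ fits $e$ at time $t$. By (7), $x_i$ lies in the ball used for the projection. By (8), $|p_e-x_i|^2\le3$ on $[t_l,t_{l+1}-M^{-2}]\cap[0,t]$. The last grid step contributes at most $4KM^{-2}\le4/M$ to the squared error. Thus
$$\|p_e-x_i\|^2_{[t_l,t_{l+1})\cap[0,t]}\le13/M.\tag{13}$$

*Part II (A concave functional).* Consider the dyadic blocks $A=\{l,\dots,l'-1\}$ of $\{0,\dots,M-1\}$, which form $D+1$ levels. Put $w_A:=(l'-l)/M$ and $I_A(e):=[t_l,t_{l'})$. Call $(t_l,t_{l'},g_l)$ the *$A$-tag* of $e$.

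Let $e,e'\in\mathcal E_t$ have the same $A$-tag, with fitting trajectories $i,i'$. Applying (9) up to the last grid step, and (7) on that step, gives
$$\|x_i-x_{i'}\|^2_{I_A(e)\cap[0,t]}\le4/M+8w_A+4/M\le16w_A.$$
Together with (13), this yields
$$\|p_e-p_{e'}\|_{I_A(e)\cap[0,t]}\le(4+2\sqrt{13})\sqrt{w_A}\le12\sqrt{w_A}.\tag{14}$$
Similarly, (10) and (13) give $\|p_e-p_{e'}\|_{[0,t]}\le12$ for all $e,e'\in\mathcal E_t$.

Let the *label* $\ell_A(e)$ consist of the tags of $A$ and of its parent block $A^+$, if there is one. It takes at most $(3M)^{10n}$ values. For a probability vector $\mu$ on the plans, let $\mu_{A,\alpha}$ be the probability that $\ell_A=\alpha$. Define $p_\mu:=\sum_e\mu_ep_e$ and
$$\mathcal R(\mu):=1800(D+1)\sum_Aw_A\sum_\alpha\mu_{A,\alpha}\ln(1/\mu_{A,\alpha}).$$
Since $\sum_Aw_A=D+1$, we have $0\le\mathcal R\lesssim n\ln^3(2K)$. We show that
$$\mu\mapsto\|p_\mu\|^2_{[0,t]}+\mathcal R(\mu)\ \text{ is concave on the simplex over }\mathcal E_t.\tag{15}$$

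Fix $t$ and $e_0\in\mathcal E_t$. For each $A$ and each $A$-tag occurring in $\mathcal E_t$, select one plan in $\mathcal E_t$ with that tag. Let $P_A(e)$ be the prediction of the selected plan with the same $A$-tag as $e$. For the root block, put $P_{A^+}(e):=p_{e_0}$. The function
$$\phi_{A,\ell_A(e)}:=\big(P_A(e)-P_{A^+}(e)\big)\mathbf 1_{I_A(e)}$$
depends on $e$ only through its label. Comparing both terms with $p_e$ and using (14) gives $\|\phi_{A,\alpha}\|_{[0,t]}\le12(1+\sqrt2)\sqrt{w_A}\le30\sqrt{w_A}$. For the root block, this follows from the bound after (14).

For singleton blocks, the tag determines $p_e$ on $I_A(e)$. Telescoping over the levels therefore gives
$$p_e=p_{e_0}+\sum_A\phi_{A,\ell_A(e)}\quad\text{on }[0,t).$$

Let $\mu$ be an interior point of a segment in the simplex, and let $\nu$ be its direction. Then $p_\nu=\sum_{A,\alpha}\nu_{A,\alpha}\phi_{A,\alpha}$, and terms with $\mu_{A,\alpha}=0$ vanish. For each plan, every time lies in exactly one interval $I_A(e)$ per level. Hence the probabilities $\mu_{A,\alpha}$ of the labels whose interval contains a given time sum to $D+1$. The Cauchy–Schwarz inequality, applied pointwise in time, yields
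$$2\|p_\nu\|^2_{[0,t]}\le2(D+1)\sum_{A,\alpha}\frac{\nu_{A,\alpha}^2}{\mu_{A,\alpha}}\|\phi_{A,\alpha}\|^2_{[0,t]}\le1800(D+1)\sum_{A,\alpha}w_A\frac{\nu_{A,\alpha}^2}{\mu_{A,\alpha}}.$$
The left-hand side is the second derivative of $\|p_\mu\|^2_{[0,t]}$ along $\nu$, and the right-hand side is minus that of $\mathcal R$. This proves (15).

*Part III (The estimate).* The window splits into finitely many intervals, possibly single points, on which $\mathcal E_t$ is constant. We define $\hat x^b$ on them successively. Put
$$\Phi_t(\mu):=\|\hat x^b-p_\mu\|^2_{[0,t]}+\mathcal R(\mu).$$
Consider an interval with left endpoint $s$ on which $\mathcal E_t=\mathcal E'$. If $\mathcal E'$ is empty, set $\hat x^b:=c$. Otherwise let $\mu^*$ be the lexicographically first maximizer of $\Phi_s$ on the simplex over $\mathcal E'$, and set $\hat x^b:=p_{\mu^*}$ on the interval. This rule is causal and measurable in time.

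For $t$ in the interval,
$$\Phi_t(\mu)=\Phi_s(\mu)+\|p_{\mu^*}-p_\mu\|^2_{[s,t]}.$$
Moreover, $\Phi_t$ is concave, since it differs from (15) by an affine function. For $\mu$ in the simplex and $\varepsilon\in(0,1)$, we obtain
$$\varepsilon\big(\Phi_t(\mu)-\Phi_t(\mu^*)\big)\le\Phi_t\big(\mu^*+\varepsilon(\mu-\mu^*)\big)-\Phi_t(\mu^*)\le\varepsilon^2\|p_{\mu^*}-p_\mu\|^2_{[s,t]}.$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\Phi_t(\mu)\le\Phi_s(\mu^*)$. By continuity, this bound extends to the right endpoint, and the next simplex is contained in the present one. By induction, $\Phi_t\le\max\mathcal R$ on the simplex over $\mathcal E_t$ for all $t$.

Finally, if $L_i(t)\le1$, choose a plan $e$ that $i$ fits at time $t$. Evaluating $\Phi_t$ at the point mass on $e$ and summing (13) over $l$ gives
$$\|\hat x^b-x_i\|_{[0,t]}\le\sqrt{\max\mathcal R}+\sqrt{13}.$$
The claim follows with $\Gamma_0=(\sqrt{\max\mathcal R}+\sqrt{13})^2$. ∎
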